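# Recursive Maximum Likelihood Estimation in Hidden Markov Models without Uniformly Positive Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recursive maximum likelihood estimator (RMLE), computed with the exact prediction filter and projected on a compact convex set, when the transition density is not bounded from below. The model is smooth, its supports do not depend on the parameter, and its scores have a little more than three moments. The observations are stationary and geometrically β–mixing, and need not come from the model. We assume either that some blocks of observations make the filter contract, or that a multiplicative drift condition and a local Doeblin condition hold, with moment bounds on the log–densities. Firstly, we show that the RMLE converges a.s. to the set of constrained stationary points of the contrast function. Secondly, we show that its average is asymptotically normal on the event of convergence to a nondegenerate interior minimum, and efficient if this minimum is the true value of a regular model. Finite primitive chains with forbidden transitions are covered, and so is the untruncated stochastic volatility model.

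## 1 Introduction

The RMLE moves the parameter of a hidden Markov model (HMM) along the score of each new observation, and propagates the prediction filter and its derivative with the current value of the parameter. For a finite state space, LeGland and Mevel [14, Theorem 2.4] showed that it converges to the set of stationary points of the Kullback–Leibler information, and that its average is efficient when the limit is the true value. They require every transition probability to exceed a known $\varepsilon>0$. They also require positive observation densities whose ratios have eight moments, and they impose a smoothness condition and a boundary condition on the contrast function itself.

Autoregressions with a finite Markov regime were treated by Krishnamurthy and Yin [13]. Tadić [17] obtained convergence to a single point, with rates, for analytic finite–state models under a two–sided bound on the one–step kernel. For continuous states, Tadić and Doucet [18] analysed a particle version, assuming that the transition and observation densities are bounded above and below. As they point out, this implicitly requires bounded state and observation spaces. Linear Gaussian models have their own theory, see Ljung and Söderström [15]. For nonlinear models on noncompact spaces, consistency is known for the non–recursive MLE, see Douc and Moulines [8], and for an online method based on artificial parameter dynamics, see Chen, Gerber, Andrieu and Douc [5].

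Here we obtain both convergence and efficiency of the RMLE without a uniform lower bound on the transitions, on a general state space, under either Assumption A or Assumption A' below, together with the smoothness Assumption B. No moment of the density ratios is needed. No condition on the contrast function is needed for convergence, provided stationarity is understood in the constrained sense. We also bound from below the probability of the event on which the central limit theorem holds. The main step is an estimate on three derivatives of the predictive log–likelihood which is uniform over *all sequences* of parameters, and which therefore applies to the sequence produced by the algorithm. We do not treat particle approximations, and we do not claim convergence to the global minimum.

Several ingredients are borrowed. Assumption A is a form of the subrectangularity condition of Kaijser [11]. Local Doeblin sets and the two–copy argument come from Kleptsyna and Veretennikov [12] and Douc, Fort, Moulines and Priouret [7]. Multiplicative drift conditions are used in [7] and in Whiteley [19], and cumulant expansions of HMM likelihoods in Bickel, Ritov and Rydén [4]. For the algorithm we use the Poisson equation as in Benveniste, Métivier and Priouret [2], the Moreau envelope as in Davis and Drusvyatskiy [6] and Alacaoglu and Lyu [1], and the averaging argument of Polyak and Juditsky [16].

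### 1.1 Statistical model

Let $S$ be a standard Borel space, let $\Theta$ be a compact convex subset of a Euclidean space, with nonempty interior, and fix a reference point $\theta^\circ\in\Theta$.

- For each $\theta\in\Theta$, the model consists of a Markov kernel $Q_\theta$ on $S$, and of observation densities $b_\theta(x,\cdot)$ with respect to a σ–finite measure $\lambda$ on $\mathbf R^d$. We set
$$R_\theta^y(x,dx')=b_\theta(x,y)\,Q_\theta(x,dx')\,.$$

- Under $\mathbf P$, the observations $\{Y_n,\ n\in\mathbf Z\}$ form a stationary sequence whose β–mixing coefficients $\beta(j)$ decrease geometrically. We write $\mathcal F_n=\sigma(Y_k,\ k\le n)$. The algorithm uses only $Y_0,Y_1,\dots$

The norm of $L^q(\mathbf P)$ is $\|\cdot\|_q$, the symbol $\partial$ denotes differentiation in the parameter, and $\varphi\otimes\nu$ is the kernel $\varphi(x)\,\nu(dx')$. We fix a measurable function $W:S\to[0,\infty)$. **Throughout, we assume B, and one of A and A'.**

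**Assumption A :** $W=0$. There are an integer $m\ge1$, a constant $c_0$ and a Borel set $\mathcal Y$ with $\mathbf P[(Y_1,\dots,Y_m)\in\mathcal Y]>0$, such that for every $(y_1,\dots,y_m)\in\mathcal Y$
$$\varphi\otimes\nu\ \le\ R^{y_1}_{\theta^\circ}\cdots R^{y_m}_{\theta^\circ}\ \le\ c_0\,\varphi\otimes\nu\,,$$
for some function $\varphi\ge0$ and some measure $\nu$, which may depend on $(y_1,\dots,y_m)$.

**Assumption A' :** There are a function $V:S\to[1,\infty)$ and an integer $m\ge1$ with the following properties, where $U(Y_0)$ and each $U_C(Y_0)$ have moments of all orders.

(i) For all $\theta$, $x$, $y$,
$$\int R_\theta^y(x,dx')\,e^{W(x)+W(x')}\,V(x')\le e^{U(y)}\,V(x)\,.$$

(ii) Each level set $\{W\le v\}$ is contained in a set $C$ on which $V$ and $W$ are bounded and $|\log b_\theta(x,y)|\le U_C(y)$ for all $\theta$. Moreover, with $Q^C_\theta(x,\cdot)=Q_\theta(x,\cdot\cap C)$, there are a probability $\nu_C$ on $C$ and a constant $c_C$ such that
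$$c_C^{-1}\nu_C\le Q^C_{\theta_1}\cdots Q^C_{\theta_m}(x,\cdot)\le c_C\,\nu_C\,,\qquad x\in C,\quad \theta_1,\dots,\theta_m\in\Theta\,.$$

**Assumption B :** $R_\theta^y(x,dx')=e^{\psi_\theta(x,x',y)}R^y_{\theta^\circ}(x,dx')$, where $\psi$ is measurable, of class $C^3$ in $\theta$, and $\psi_{\theta^\circ}=0$. For $s=1,2,3$ and all $\theta$,
$$|\partial^s\psi_\theta(x,x',y)|\le\big[\,G(y)\,(1+W(x)+W(x'))\,\big]^s\,,$$
where $\|G(Y_0)\|_r<\infty$ for some $r>3$.

**Definition 1.1** *A probability $p$ on $S$ is admissible if, under A, $0<p\,R^{Y_0}_{\theta^\circ}\cdots R^{Y_n}_{\theta^\circ}1<\infty$ a.s. for all $n$, or, under A', $p(V)<\infty$.*

*An interior point $\alpha$ of $\Theta$ is a regular true value if the following two conditions hold. The sequence $\{Y_n\}$ is the output of a stationary HMM with coefficients $(Q_\alpha,b_\alpha)$, whose invariant law $\pi$ is admissible. For each $x$, the identity $\iint R_\theta^y(x,dx')\,\lambda(dy)=1$ can be differentiated twice under the integral sign at $\alpha$.*

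We fix an admissible initial law $p_0$. The existence of a true value is assumed only where this is stated.

### 1.2 Prediction filters

Let $\vartheta=(\vartheta_k)$ be any sequence in $\Theta$, and write $R_k=R^{Y_k}_{\vartheta_k}$. For $a\le n$, define
$$Z_{a,n}(\vartheta)=p_0R_a\cdots R_n1\,,\qquad \ell_{a,n}(\vartheta)=\log Z_{a,n}(\vartheta)-\log Z_{a,n-1}(\vartheta)\,,$$
with $Z_{a,a-1}=1$. When $\vartheta$ is constant and equal to $\theta$, we write $Z_{a,n}(\theta)$ and $\ell_{a,n}(\theta)$. These are the likelihood of $(Y_a,\dots,Y_n)$ and the predictive log–likelihood of $Y_n$.

Put $\partial R^y_\theta=\partial\psi_\theta\,R^y_\theta$. For a prediction filter $p$ with derivative $w$, the next filter, the score of the new observation and the next derivative are
$$f_\theta[y,p]=\frac{pR_\theta^y}{pR_\theta^y1}\,,\qquad H_\theta(y,p,w)=\frac{(wR_\theta^y+p\,\partial R_\theta^y)1}{pR_\theta^y1}\,,$$
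$$\dot f_\theta[y,p,w]=\frac{wR_\theta^y+p\,\partial R_\theta^y}{pR_\theta^y1}-H_\theta(y,p,w)\,f_\theta[y,p]\,.$$

## 2 Recursive identification algorithm

Let $\Pi$ be the Euclidean projection on $\Theta$, and let $\gamma_n=\gamma\,(n+1)^{-\delta}$, with $\gamma>0$ and $1/2<\delta<1$. Starting from a deterministic $\theta_0\in\Theta$, from $p_0$ and from $w_0=0$, the RMLE is
$$\begin{aligned}
\theta_{n+1}&=\Pi(\theta_n+\gamma_nH_n)\,, & H_n&=H_{\theta_n}(Y_n,p_n,w_n)\,,\\
p_{n+1}&=f_{\theta_{n+1}}[Y_n,p_n]\,, & w_{n+1}&=\dot f_{\theta_{n+1}}[Y_n,p_n,w_n]\,,
\end{aligned}$$
and its average is $\bar\theta_n=n^{-1}\sum_{k=0}^{n-1}\theta_k$. For finite $S$, $\gamma=1$ and $\delta=2/3$, this is the algorithm of [14], without truncation of the score.

By induction, $p_n$ is the normalization of $p_0R^{Y_0}_{\theta_1}\cdots R^{Y_{n-1}}_{\theta_n}$, and $w_n$ is the sum of its derivatives with respect to these $n$ parameters. Writing $\partial_k$ for the derivative in $\vartheta_k$, we get
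$$H_n=\sum_{k=0}^n\partial_k\ell_{0,n}(\theta_1,\dots,\theta_n,\theta_n)\,.\tag{1}$$

### 2.1 The contrast function

**Proposition 2.1** *Assume B, and A or A'. As $a\to-\infty$, the function $\theta\mapsto\partial\ell_{a,n}(\theta)$ converges a.s. in $C^2(\Theta)$ to a function $h_n$. The limit*
$$K(\theta)=\lim_{n\to\infty}\frac1n\,\mathbf E\log\frac{Z_{0,n-1}(\theta^\circ)}{Z_{0,n-1}(\theta)}$$
*exists, is of class $C^3$, and satisfies $\partial K=-\mathbf Eh_0$. Neither $h_n$ nor $K$ depends on the admissible law $p_0$.*

*If $\alpha$ is a regular true value, then $\alpha$ minimizes $K$, the variables $h_n(\alpha)$ are centred and uncorrelated, and*
$$\partial^2K(\alpha)=\mathbf E[h_0(\alpha)h_0(\alpha)^{\mathsf T}]=I_{\rm F}\,,$$
*the asymptotic Fisher information per observation.*

The set of constrained stationary points is
$$L_{\rm ML}=\{\theta\in\Theta:\ \langle\partial K(\theta),\theta'-\theta\rangle\ge0\ \text{ for all }\theta'\in\Theta\}\,.$$
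In the interior of $\Theta$, it consists of the zeros of $\partial K$. It may also contain boundary points where $\partial K\neq0$, since we impose no boundary condition such as Assumption D of [14].

### 2.2 The recursive MLE

**Theorem 2.2** *Assume B, and A or A'.*

*(i) Almost surely, the distance from $\theta_n$ to $L_{\rm ML}$ tends to zero, and $K(\theta_n)$ converges.*

*(ii) Let $O$ be a relatively open subset of $\Theta$ containing $\theta_0$, such that $K>K(\theta_0)$ on the relative boundary of $O$. If $\theta_\star$ is the only point of $L_{\rm ML}$ in the closure of $O$, then*
$$\mathbf P[\theta_n\to\theta_\star]\ge1-c\,\gamma\,,\qquad 0<\gamma\le1\,,$$
*where $c$ does not depend on $\gamma$.*

*(iii) Let $\theta_\star$ be an interior point of $\Theta$ at which $\partial K=0$ and $J=\partial^2K(\theta_\star)$ is positive definite, and let $\Omega_\star=\{\theta_n\to\theta_\star\}$. Then*
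$$1_{\Omega_\star}\Big[\sqrt n\,(\bar\theta_n-\theta_\star)-\frac{J^{-1}}{\sqrt n}\sum_{k=0}^{n-1}h_k(\theta_\star)\Big]\longrightarrow0$$
*in probability. The limit $\Sigma=\lim n^{-1}\operatorname{Cov}\big(\sum_{k=0}^{n-1}h_k(\theta_\star)\big)$ exists. If $\mathbf P[\Omega_\star]>0$, then conditionally on $\Omega_\star$*
$$\sqrt n\,(\bar\theta_n-\theta_\star)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-1})\,.$$

At a regular true value, Proposition 2.1 gives $J=\Sigma=I_{\rm F}$. Taking for $O$ a small ball, we obtain the following.

**Corollary 2.3** *Assume in addition that $\alpha$ is a regular true value and that $I_{\rm F}$ is invertible. The event $\{\theta_n\to\alpha\}$ has positive probability if $\theta_0$ is close enough to $\alpha$ and $\gamma$ is small enough. Whenever it has positive probability, conditionally on this event*
$$\sqrt n\,(\bar\theta_n-\alpha)\Rightarrow\mathcal N(0,I_{\rm F}^{-1})\,.$$

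**Remark 2.4** Parts (i) and (iii) remain true under any law of $\{Y_n,\ n\ge0\}$ which is absolutely continuous with respect to the stationary one. Indeed, such a change of measure preserves a.s. convergence, convergence in probability, and the mixing convergence used in Section 4. In particular, the hidden chain may start from any law $p_\bullet\ll\pi$.

## 3 Estimates along arbitrary parameter sequences

We write $c$ for a finite constant, and $\varepsilon(t)$ for a bounded nonincreasing function which decreases faster than every power of $t$. Both may change from line to line.

We use the inequality of Yokoyama [20] in the following form. If $S_n$ is the sum of $n$ consecutive terms of a centred, stationary, geometrically β–mixing sequence with moments of all orders, then $\|S_n\|_q\le c_q\sqrt n$ for every $q$. By the Markov inequality, for every $\eta>0$,
$$\mathbf P[\,|S_n|>\eta n\,]\le\varepsilon(n)\,,\qquad \sup_{n\ge0}\,(S_n-\eta n)\ \text{ has moments of all orders.}\tag{2}$$

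Let $P_{a,n}$ be the probability on paths $(x_a,\dots,x_{n+1})$ which is proportional to $p_0(dx_a)\prod_{i=a}^nR_i(x_i,dx_{i+1})$. A prime, as in $P'_{a,n}$, $Z'_{a,n}$ or $\ell'_{a,n}$, means that $p_0$ is replaced by a second fixed admissible law, possibly equal to $p_0$. The bounds below hold for both laws. We write $U_i=U(Y_i)$.

### 3.1 Conditional moments

**Lemma 3.1** *After enlarging $U$ if necessary, there is a stationary sequence $\Lambda_k\ge0$, with moments of all orders, such that a.s., for all $\vartheta$ and all $a\le j<k\le n+1$,*
$$P_{a,n}\Big(\exp\sum_{i=j}^{k-1}[W(x_i)+W(x_{i+1})]\Big)\le\exp\Big\{\Lambda_j+\Lambda_k+2\sum_{i=j}^{k-1}U_i\Big\}\,.\tag{3}$$

**Proof.** Under A, take $\Lambda=U=0$. Under A', let $D$ be one of the sets of A'(ii), large enough to be charged by both initial laws. For $x\in D$ we have $Q_\theta(x,D)\ge1/c_D$. We may therefore enlarge $U$ so that $U\ge0$ and $R^y_\theta(x,D)\ge e^{-U(y)}$ on $D$. For a measure $\mu$ and a positive function $\omega$, set
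$$[\mu]=\frac{\mu(V)}{\mu(D)}\,,\qquad[\omega]=\frac{\sup(\omega/V)}{\inf_D\omega}\,.$$

Let $\mu_j=p_0R_a\cdots R_{j-1}$ and $\omega_k=R_k\cdots R_n1$. The left side of (3) is a ratio. By A'(i), its numerator is at most $\mu_j(V)\,e^{\sum U_i}\sup(\omega_k/V)$. Keeping only the paths which stay in $D$ from $j$ to $k$, its denominator is at least $\mu_j(D)\,e^{-\sum U_i}\inf_D\omega_k$. It is thus enough to bound $[\mu_k]$ and $[\omega_k]$ by $e^{\Lambda_k}$.

Choose $v\ge\max(2m\,\mathbf EU_0+3,\ \sup_DW)$, and let $C\supset D$ be the corresponding set. Comparing the bounds of A'(ii) for $C$ and for $D$ gives $\nu_C(D)\ge(c_Cc_D)^{-1}$. Let $N$ be the product of a block of $m$ consecutive kernels $R_i$, and let $u$ and $u'$ be the sums of $U$ and of $U+U_C$ over this block. Let $N_C$ be the contribution to $N$ of the paths whose $m+1$ points all lie in $C$. Every other path has a point where $W>v$. Hence
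$$(N-N_C)V\le e^{u-v}V\,,\qquad N1_D\ge e^{-u}1_D\,,\tag{4}$$
$$c_C^{-1}e^{-u'}\,1_C\otimes\nu_C\le N_C\le c_C\,e^{u'}\,1_C\otimes\nu_C\,.\tag{5}$$

Split the numerators of $[\mu N]$ and $[N\omega]$ according to $N=(N-N_C)+N_C$. In the first resulting ratio, bound the numerator and the denominator by (4). In the second, bound both by (5). This gives
$$[\mu N]\le e^{2u-v}[\mu]+c\,e^{2u'}\,,\qquad[N\omega]\le e^{2u-v}[\omega]+c\,e^{2u'}\,.$$
Moreover, a single kernel $R_i$ multiplies either bracket by at most $e^{2U_i}$, and $[p_0]$ and $[1]$ are finite.

Number the blocks $1,2,\dots$ backwards from time $k$. Iterating, and using the one–step bound for the incomplete block next to $a$, we obtain
$$[\mu_k]\le c\sum_{i\ge0}\exp\{2(u_1+\dots+u_i)-iv+2u'_{i+1}\}\,.$$
By the choice of $v$,
$$\log[\mu_k]\le c+\sup_{i\ge0}\{2(u_1+\dots+u_i)-i(2\,\mathbf Eu_1+1)\}+\sup_{i\ge0}\{2u'_{i+1}-i\}\,.$$
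The right side is stationary in $k$ and does not depend on $a$ or $\vartheta$. It has moments of all orders, by (2) for the first supremum and by a union bound for the second. Numbering the blocks forwards gives the same type of bound for $\log[\omega_k]$. We take for $\Lambda_k$ the larger of the two bounds. □

### 3.2 Decoupling

**Lemma 3.2** *There are random variables $\Xi_{j,k}\in[0,1]$, not depending on $\vartheta$, with $\mathbf E\,\Xi_{j,k}\le\varepsilon(k-j)$, such that the following holds. Let $P=P_{a,n}$ and $P'=P'_{a',n'}$ be built with the same $\vartheta$, and let $\max(a,a')\le j\le k\le\min(n,n')+1$. Let $f$ be a function of the path up to time $j$, and $g$ a function of the path from time $k$ on.*

*(a) $|P(fg)-P(f)P(g)|\le2\,\|f\|_{L^4(P)}\,\|g\|_{L^4(P)}\,\Xi_{j,k}$.*

*(b) If $a=a'$ and the initial laws agree, then $|P(f)-P'(f)|\le(\|f\|_{L^2(P)}+\|f\|_{L^2(P')})\,\Xi_{j,k}$.*

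*(c) If $n=n'$, then $|P(g)-P'(g)|\le(\|g\|_{L^2(P)}+\|g\|_{L^2(P')})\,\Xi_{j,k}$.*

**Proof.** Cut $T=R_j\cdots R_{k-1}$ into $t=\lfloor(k-j)/m\rfloor$ blocks and a remainder. We first define a set $C$, a number $\eta>0$, and the good blocks.

Under A, let $C=S$. A block is good if its observations lie in $\mathcal Y$ and $G$ stays below a fixed constant on it. This constant is chosen so that a block is good with probability $\eta>0$.

Under A', let $\eta=1/2$, choose $v$ with $v\eta/8\ge2m\,\mathbf EU_0+2$, and let $C$ be the corresponding set. A block is good if the sum of $U+U_C$ over it is below a fixed constant. This constant is chosen so that a block is good with probability at least $\eta$.

By A and B in the first case, and by (5) in the second, there is a constant $c_1>1$ such that for every $\vartheta$ the kernel $N$ of a good block satisfies
$$\varphi\otimes\nu\le N_C\le c_1\,\varphi\otimes\nu$$
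for some $\varphi$ and $\nu$. On $S\times S$, the kernel $\widetilde N=N^{\otimes2}-(\varphi\otimes\nu)^{\otimes2}$ then satisfies
$$0\le\widetilde N\le N^{\otimes2}-c_1^{-2}N_C^{\otimes2}\,.\tag{6}$$

The kernel $N^{\otimes2}$ preserves antisymmetric functions, and $\nu\otimes\nu$ annihilates them. On such functions, $T^{\otimes2}$ therefore agrees with the kernel $\widetilde T$ obtained by substituting $\widetilde N$ for $N^{\otimes2}$ in every good block. For signed measures $\mu,\mu'$ and functions $\omega,\omega'$, with absolutely convergent integrals, it follows that
$$\big|(\mu T\omega)(\mu'T\omega')-(\mu T\omega')(\mu'T\omega)\big|\le(|\mu|\otimes|\mu'|)\,\widetilde T\,\big(|\omega|\otimes|\omega'|+|\omega'|\otimes|\omega|\big)\,.\tag{7}$$
By (6), $\widetilde T$ is dominated by the integral over pairs of paths $(x,x')$ with the additional weight $\chi=(1-c_1^{-2})^{\#}$. Here $\#$ is the number of good blocks during which both paths stay in $C$.

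We apply (7) with three choices, and divide by the normalizing constants.

- For (a), $\mu'$ and $\omega'$ are the forward measure at $j$ and the backward function at $k$ of $P$, and $\mu$ and $\omega$ are the same objects weighted by $f$ and by $g$. The bound is $(P\otimes P)\big(|f(x)|\,(|g(x)|+|g(x')|)\,\chi\big)$.
- For (b), $\mu$ and $\mu'$ are as in (a), and $\omega,\omega'$ are the backward functions of $P,P'$. The bound is $(P\otimes P')\big((|f(x)|+|f(x')|)\,\chi\big)$.
- For (c), $\omega$ and $\omega'$ are as in (a), and $\mu,\mu'$ are the forward measures of $P,P'$. The bound is $(P\otimes P')\big((|g(x)|+|g(x')|)\,\chi\big)$.

By the Cauchy–Schwarz inequality and $\chi^2\le\chi$, it remains to find $\Xi_{j,k}$ such that $(P\otimes P')(\chi)\le\Xi_{j,k}^2$ for all such pairs, including $P'=P$.

By (2) and Lemma 3.1, there is an event of probability at least $1-\varepsilon(t)$ on which at least $\eta t/2$ blocks are good, and
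$$\Lambda_j+\Lambda_{j+tm}+2\sum_{i=j}^{j+tm-1}U_i\le(2m\,\mathbf EU_0+1)\,t\,.$$
Work on this event. Under A', each block in which a path does not stay in $C$ contributes more than $v$ to the sum in (3). By the Markov inequality, the probability under $P$ or $P'$ that there are more than $\eta t/8$ such blocks is at most $e^{-t}$. Under A there is no such block. In both cases
$$(P\otimes P')(\chi)\le2e^{-t}+(1-c_1^{-2})^{\eta t/4}\,.$$
Define $\Xi_{j,k}^2$ as the minimum of $1$ and this bound on the above event, and as $1$ outside it. □

### 3.3 Derivatives of the predictive log–likelihood

Fix $\rho\in(3,r)$. For times $\mathbf k=(k_1,\dots,k_s)$, write $\partial_{\mathbf k}=\partial_{k_1}\cdots\partial_{k_s}$ and $\underline k=\min_ik_i$.

**Proposition 3.3** *For $s=1,2,3$, for $a'\le a\le n$ and for $k_1,\dots,k_s\le n$,*
$$\big\|\sup_\vartheta|\partial_{\mathbf k}\ell_{a,n}|\,\big\|_{\rho/s}\le\varepsilon(n-\underline k)\,,\tag{8}$$
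$$\big\|\sup_\vartheta|\partial_{\mathbf k}\ell_{a,n}-\partial_{\mathbf k}\ell'_{a',n}|\,\big\|_{\rho/s}\le\varepsilon(n-\min(a,\underline k))\,.\tag{9}$$

**Proof.** Assumption B and the exponential moment (3) allow us to differentiate $Z_{a,n}$ three times under the integral sign. Let $\psi_i=\psi_{\vartheta_i}(x_i,x_{i+1},Y_i)$ and $\Psi=\sum_{i=a}^n\psi_i$. Coordinate by coordinate,
$$\partial_{\mathbf k}\log Z_{a,n}=\sum\operatorname{cum}(\partial_{B_1}\Psi,\dots,\partial_{B_l}\Psi)\,.$$
The sum is over the partitions $\{B_1,\dots,B_l\}$ of $\{1,\dots,s\}$, with $\partial_B=\prod_{i\in B}\partial_{k_i}$, and the joint cumulants are taken under $P_{a,n}$. The variable $\partial_B\Psi$ vanishes unless all the $k_i$, $i\in B$, are equal to one time $k\in[a,n]$, and it is then equal to $\partial^{|B|}\psi_k$.

Set $\Gamma_k=G(Y_k)(1+\Lambda_k+\Lambda_{k+1}+U_k)$ and $\Gamma_{\mathbf k}=\prod_i\Gamma_{k_i}$. By B and by (3) on a single edge, for every $q$
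$$\|\partial^l\psi_k\|_{L^q(P_{a,n})}\le c_q\,\Gamma_k^l\,,\qquad l=1,2,3\,.$$
Cumulants are polynomials in the mixed moments, so $|\partial_{\mathbf k}\log Z_{a,n}|\le c\,\Gamma_{\mathbf k}$. For times $k_i\in[a,n]$, Lemma 3.2 applied to these moments gives three further bounds.

1. Suppose that the times split into two nonempty groups, one below $j$ and the other at or above $k\ge j$. Then $|\partial_{\mathbf k}\log Z_{a,n}|\le c\,\Gamma_{\mathbf k}\Xi_{j,k}$, and likewise for $Z_{a,n-1}$. Indeed, by (a), every moment can be factorized over the two groups at this cost, and a cumulant of two independent groups is zero.
2. Suppose that all the times are below $j\le n$. By (b), $|\partial_{\mathbf k}\ell_{a,n}|\le c\,\Gamma_{\mathbf k}\Xi_{j,n}$.
3. By (c), applied at the terminal times $n$ and $n-1$, $|\partial_{\mathbf k}\ell_{a,n}-\partial_{\mathbf k}\ell'_{a',n}|\le c\,\Gamma_{\mathbf k}\Xi_{a,\underline k}$.

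None of these bounds depends on $\vartheta$. Since $\Gamma_k\in L^q$ for all $q<r$, and $0\le\Xi\le1$, the Hölder inequality gives $\|\Gamma_{\mathbf k}\Xi_{j,k}\|_{\rho/s}\le\varepsilon(k-j)$.

To prove (8), we may suppose $a\le\underline k<n$. Arrange $k_1,\dots,k_s,n$ in increasing order. Some gap is at least $(n-\underline k)/3$. Use bound 2 if it is the last gap, and bound 1 otherwise. To prove (9), apply (8) to each term if $\underline k\le(a+n)/2$, and use bound 3 otherwise. □

**Proof of Proposition 2.1.** Along constant sequences, $\partial^s=\sum_{\mathbf k}\partial_{\mathbf k}$, and there are $O((1+t)^2)$ indices $\mathbf k$ with $n-\underline k=t$. By (9), the increments in $a$ of $\partial\ell_{a,n}$ have summable expected $C^2$ norms. The limit $h_n$ therefore exists, and by (9) again it does not depend on $p_0$. It is stationary and $\mathcal F_n$–measurable, and for $s=1,2,3$
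$$\big\|\sup_\theta|\partial^s\ell_{a,n}|\,\big\|_{\rho/s}\le c\,,\qquad\big\|\sup_\theta|\partial^s\ell_{a,n}-\partial^{s-1}h_n|\,\big\|_{\rho/s}\le\varepsilon(n-a)\,.\tag{10}$$
The function $\mathbf E[\ell_{0,n}(\theta^\circ)-\ell_{0,n}(\theta)]$ vanishes at $\theta^\circ$, and its gradient converges in $C^2$ to $-\mathbf Eh_0$. Taking Cesàro means gives the assertions on $K$.

Let $\alpha$ be a regular true value, and take $p_0=\pi$. Then $K(\theta)-K(\alpha)$ is a limit of normalized Kullback–Leibler divergences, hence is nonnegative. At $\alpha$, the measure $P_{0,n}$ is the conditional law of the hidden path given $Y_0,\dots,Y_n$. Evaluate $\Psi$ along this path, and denote it by $\Psi_n$. By the moment bounds above and the differentiation hypothesis, $\partial\Psi_n$ is a square integrable martingale, and $\mathbf E[\partial^2\Psi_n+\partial\Psi_n\partial\Psi_n^{\mathsf T}]=0$. With $Z=Z_{0,n}$, we have at $\alpha$
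$$\partial\log Z=\mathbf E[\partial\Psi_n\mid Y_0,\dots,Y_n]\,,\qquad \frac{\partial^2Z}{Z}=\mathbf E[\partial^2\Psi_n+\partial\Psi_n\partial\Psi_n^{\mathsf T}\mid Y_0,\dots,Y_n]\,.$$
So $\partial\log Z_{0,n}$ is a centred martingale with covariance $-\mathbf E\,\partial^2\log Z_{0,n}$. Its increments $\partial\ell_{0,n}$ are uncorrelated, with covariance $-\mathbf E\,\partial^2\ell_{0,n}$. Letting $n\to\infty$ and using (10) completes the proof. □

## 4 Convergence and asymptotic normality

### 4.1 Decomposition of the score

**Lemma 4.1** *One can write*
$$H_n=-\partial K(\theta_n)+M_n(\theta_n)+\zeta_n-\zeta_{n+1}+e_n\,,\tag{11}$$
*where $\{M_n\}$ is a stationary ergodic sequence of $C^1(\Theta)$–valued martingale differences for $\{\mathcal F_n\}$, and*
$$\|H_n\|_3+\|\zeta_n\|_3+\big\|\sup_\theta|M_n|\,\big\|_3+\big\|\sup_\theta|\partial M_n|\,\big\|_{3/2}\le c\,,\qquad\mathbf E|e_n|\le c\,(\gamma_n+(n+1)^{-2})\,.$$
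*The constant does not depend on $\gamma$. For each fixed $\theta$, the sums $\sum_{k=0}^{n-1}[M_k(\theta)-h_k(\theta)-\partial K(\theta)]$ are bounded in $L^3$.*

**Proof.** By (1) and (8), $\|H_n\|_3\le c$. Since $|\theta_{i+1}-\theta_i|\le\gamma_i|H_i|$, and $\gamma_l\le(1+n-l)\gamma_n$ for $l\le n$, we have $\|\theta_{l+1}-\theta_n\|_3\le c\,(n-l)^2\gamma_n$ for $l<n$. The mean value theorem on $\Theta^{n+1}$ gives
$$|H_n-\partial\ell_{0,n}(\theta_n)|\le\sum_{k=0}^n\sum_{l=0}^{n-1}\sup_\vartheta|\partial_k\partial_l\ell_{0,n}|\ |\theta_{l+1}-\theta_n|\,.$$
By (8), (10) and the Hölder inequality with exponents $3/2$ and $3$,
$$\mathbf E|H_n-h_n(\theta_n)|\le c\,\gamma_n+\varepsilon(n)\,.\tag{12}$$

Next, with conditional expectations taken in the separable Banach space $C^1(\Theta)$, set
$$u_n=\sum_{j\ge0}\mathbf E[\,h_{n+j}+\partial K\mid\mathcal F_{n-1}]\,.$$
We check that this series converges for the norm $\|\sup|u|\,\|_3+\|\sup|\partial u|\,\|_{3/2}$. By (10), in the $j$–th term we may replace $h_{n+j}$ by $\partial\ell_{n+\lfloor j/2\rfloor,\,n+j}$, and $-\partial K$ by the mean of this function, at a cost $\varepsilon(j)$. By the coupling lemma of Berbee [3], the observations from time $n+\lfloor j/2\rfloor$ on have a copy which is independent of $\mathcal F_{n-1}$, and which differs from them with probability at most $\beta(\lfloor j/2\rfloor+1)$. The new term is the conditional expectation of the difference between the function and its copy. By (10) and the Hölder inequality, its norm is at most $c\,\beta(\lfloor j/2\rfloor+1)^{1/3-1/\rho}$, which is summable.

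Now let $M_n=h_n+\partial K+u_{n+1}-u_n$, so that $\mathbf E[M_n\mid\mathcal F_{n-1}]=0$. Then (11) holds with $\zeta_n=u_n(\theta_n)$ and
$$e_n=H_n-h_n(\theta_n)+u_{n+1}(\theta_{n+1})-u_{n+1}(\theta_n)\,.$$
The last difference has $L^1$ norm at most $\gamma_n\|H_n\|_3\,\|\sup|\partial u_{n+1}|\,\|_{3/2}$. Together with (12), this proves the lemma. □

**Lemma 4.2** *Let $\xi_n=H_n+\partial K(\theta_n)$, and let $F$ be a Lipschitz vector field on $\Theta$. The series $\sum\gamma_n\langle F(\theta_n),\xi_n\rangle$ and $\sum\gamma_n^2|H_n|^2$ converge a.s. For $\gamma\le1$, the suprema of the absolute values of their partial sums have expectations at most $c\gamma$ and $c\gamma^2$ respectively.*

**Proof.** The second series is handled by $\sum\gamma_n^2\le c\gamma^2$. In the first, insert (11). As $\theta_n$ is $\mathcal F_{n-1}$–measurable, the terms in $M_n$ form a martingale bounded by $c\gamma$ in $L^2$, and the Doob inequality applies. The terms in $e_n$ have total $L^1$ norm at most $c(\gamma+\gamma^2)$. Summation by parts turns the terms in $\zeta_n$ into
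$$\gamma_0\langle F(\theta_0),\zeta_0\rangle-\gamma_n\langle F(\theta_n),\zeta_{n+1}\rangle+\sum_{k=1}^n\langle\gamma_kF(\theta_k)-\gamma_{k-1}F(\theta_{k-1}),\zeta_k\rangle\,.$$
The $k$–th summand has $L^1$ norm at most $c(\gamma_{k-1}-\gamma_k+\gamma_{k-1}^2)$. The boundary term at $n$ tends to zero a.s., and its supremum has expectation at most $c\gamma$, because $\mathbf E\sum\gamma_n^2|\zeta_{n+1}|^2\le c\gamma^2$. □

### 4.2 Proof of Theorem 2.2

**Part (i).** Let $\kappa>0$ be at least the Lipschitz constant of $\partial K$, and define
$$\widetilde K(\theta)=\min_{\theta'\in\Theta}\{K(\theta')+\kappa|\theta'-\theta|^2\}\,.$$
The function being minimized is strongly convex. Its minimizer $\theta^+$ is therefore Lipschitz in $\theta$, and $F(\theta)=\theta-\theta^+$ vanishes exactly on $L_{\rm ML}$. From $K(\theta^+)+\kappa|F(\theta)|^2\le K(\theta)$ we get
$$-\langle F(\theta),\partial K(\theta)\rangle\le K(\theta^+)-K(\theta)+\tfrac\kappa2|F(\theta)|^2\le-\tfrac\kappa2|F(\theta)|^2\,.$$
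Use $\theta_n^+$ as a competitor in $\widetilde K(\theta_{n+1})$. Since $\Pi$ is nonexpansive,
$$\widetilde K(\theta_{n+1})\le\widetilde K(\theta_n)-\kappa^2\gamma_n|F(\theta_n)|^2+2\kappa\gamma_n\langle F(\theta_n),\xi_n\rangle+\kappa\gamma_n^2|H_n|^2\,.\tag{13}$$
By Lemma 4.2, a.s. $\widetilde K(\theta_n)$ converges and $\sum\gamma_n|F(\theta_n)|^2<\infty$.

For $n'>n$, nonexpansiveness also gives
$$|\theta_{n'}-\theta_n|^2\le\sum_{k=n}^{n'-1}\big[2\gamma_k\langle\theta_k-\theta_n,H_k\rangle+\gamma_k^2|H_k|^2\big]\le c\sum_{k=n}^{n'-1}\gamma_k+o(1)\,.$$
The remainder tends to zero a.s. as $n\to\infty$, uniformly in $n'$, by Lemma 4.2 applied to the identity field and to constant fields. Suppose that $|F(\theta_n)|>2\eta>0$ for infinitely many $n$. There is then $t_0>0$ such that, for all large such $n$, $|F(\theta_{n'})|>\eta$ as long as $\sum_{k=n}^{n'-1}\gamma_k\le t_0$. Every tail of $\sum\gamma_n|F(\theta_n)|^2$ is then at least $\eta^2t_0$, a contradiction. So $F(\theta_n)\to0$, and by compactness $\theta_n$ approaches $L_{\rm ML}$.

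Finally, with $c_K=\sup|\partial K|$,
$$0\le K-\widetilde K\le c_K|F|-\kappa|F|^2\le c_K^2/(4\kappa)\,.\tag{14}$$
Hence $K(\theta_n)$ converges as well.

**Part (ii).** If $O=\Theta$, apply (i). Otherwise, choose $\eta>0$ such that $K\ge K(\theta_0)+2\eta$ on the relative boundary of $O$, and take $\kappa\ge c_K^2/(4\eta)$ above. Let $\mathcal E$ be the supremum of the absolute partial sums of the last two terms in (13). By (13) and (14), $K(\theta_n)\le K(\theta_0)+\eta+\mathcal E$ for all $n$.

If the sequence leaves $O$, some segment $[\theta_n,\theta_{n+1}]$ meets the relative boundary of $O$. This forces
$$\mathcal E+c_K\sup_n\gamma_n|H_n|\ge\eta\,.$$
By Lemma 4.2 and the Markov inequality, this has probability at most $c\gamma$. If the sequence stays in $O$, it converges to $\theta_\star$ by (i).

**Part (iii).** Constants may now depend on $\gamma$. Let $\Delta_n=\theta_n-\theta_\star$. Choose $\eta>0$ and a closed ball $\mathcal B$ centred at $\theta_\star$, contained in the interior of $\Theta$, on which $\langle\theta-\theta_\star,\partial K(\theta)\rangle\ge\eta|\theta-\theta_\star|^2$. Fix $n_0$ with $2\eta\gamma_{n_0}<1$. Let $I_n$ be the indicator of the event that $\theta_k\in\mathcal B$ for $n_0\le k\le n$. It is $\mathcal F_{n-1}$–measurable.

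Set $\Phi_n=|\Delta_n+\gamma_n\zeta_n|^2$. Insert (11) into the inequality $|\Delta_{n+1}|^2\le|\Delta_n+\gamma_nH_n|^2$. When $I_n=1$, we find
$$\Phi_{n+1}\le(1-2\eta\gamma_n)\,\Phi_n+2\gamma_n\langle\Delta_n,M_n(\theta_n)\rangle+r_n\,,$$
$$r_n=c\,\big[\gamma_n^2(1+|H_n|^2+|\zeta_n|^2+|\zeta_{n+1}|^2)+\gamma_n|e_n|+(\gamma_n-\gamma_{n+1})|\zeta_{n+1}|\big]\,.$$
Since $\delta<1$, we have $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$, and so $\mathbf Er_n\le c\gamma_n^2$. As $I_{n+1}\le I_n$,
$$\mathbf E[\Phi_{n+1}I_{n+1}]\le(1-2\eta\gamma_n)\,\mathbf E[\Phi_nI_n]+c\gamma_n^2\,.$$
By induction $\mathbf E[\Phi_nI_n]\le c\gamma_n$, and therefore
$$\mathbf E[\,|\Delta_n|^2I_n]\le c\,\gamma_n\,.\tag{15}$$

Let $\Omega_{n_0}$ be the event that $\theta_k\in\mathcal B$ for all $k\ge n_0$. On this event the projection is inactive from time $n_0$ on, because it sends exterior points to the boundary of $\Theta$. As $K$ is $C^3$, equation (11) becomes
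$$J\Delta_k=M_k(\theta_\star)+[M_k(\theta_k)-M_k(\theta_\star)]+(\zeta_k-\zeta_{k+1})+e_k+O(|\Delta_k|^2)-\frac{\Delta_{k+1}-\Delta_k}{\gamma_k}\,.$$
Sum over $n_0\le k<n$. On $\Omega_{n_0}$, every sum on the right except the first is $o(\sqrt n)$ in probability, for the following reasons.

- The sum of $\zeta_k-\zeta_{k+1}$ is bounded in $L^3$.
- The sums of $|e_k|$ and $|\Delta_k|^2I_k$ have expectation $O(n^{1-\delta})$, and $\delta>1/2$.
- By summation by parts and (15), the last sum has $L^1$ norm $O(n^{\delta/2})$ on $\Omega_{n_0}$, and $\delta<1$.
- The variables $I_k[M_k(\theta_k)-M_k(\theta_\star)]$ are martingale differences bounded in $L^3$. They are dominated by $\sup|\partial M_k|\,|\Delta_k|I_k$, which tends to zero in probability. Hence they tend to zero in $L^2$, and their sum is $o(\sqrt n)$ in $L^2$.

The events $\Omega_{n_0}$ increase, and their union contains $\Omega_\star$. By the last assertion of Lemma 4.1, we may replace $M_k(\theta_\star)$ by $h_k(\theta_\star)$ in the first sum. This proves the stated expansion, and shows that $\Sigma=\mathbf E[M_0(\theta_\star)M_0(\theta_\star)^{\mathsf T}]$.

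Normalized sums of stationary ergodic square integrable martingale differences are asymptotically normal, and the convergence is mixing: the limit is unchanged by conditioning on any event of positive probability, see Hall and Heyde [10, Chapter 3]. Applying this to $M_k(\theta_\star)$ and $\Omega_\star$ ends the proof. □

## 5 Examples

**Example 5.1 [finite state space]** Let $S$ be finite, and let the coefficients be of class $C^3$, with zeros which do not depend on $\theta$. Assumption B holds with $W=0$ if
$$\max_{i}\ \max_{s\le3}\ \sup_\theta\,|\partial^s\log b_\theta(i,Y_0)|^{1/s}$$
belongs to $L^r$ for some $r>3$, the first maximum being over the states with positive density. Assumption A holds if, with positive probability, the nonzero entries of $R^{Y_1}_{\theta^\circ}\cdots R^{Y_m}_{\theta^\circ}$ fill a product set of rows and columns. This is the case when $Q_\theta$ is primitive and the densities are positive.

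Suppose that the projection set $\Theta_\varepsilon$ of [14] is convex with nonempty interior, and that the coefficients are $C^3$. Then the hypotheses of [14, Theorem 2.4] imply ours on $\Theta_\varepsilon$. Indeed, in the notation of that paper, the Young inequality allows us to take
$$G^4\le c\,\big(1+(\delta^{(1)})^4+(\delta^{(2)})^2+(\delta^{(3)})^{4/3}\big)\,,$$
which is integrable since $\Delta'_4$, $\Delta''_2$ and $\Delta'''_2$ are finite. These conditions also bound $\int|\partial^sb_\theta(i,y)|\,\lambda(dy)$ uniformly in $\theta$ for $s\le3$, so an interior true value is regular by the Taylor formula. By Remark 2.4, the chain may start from any law.

The condition $\Delta_8<\infty$ of [14] is not used. It fails for scalar Gaussian observations as soon as two variances have a ratio above $9/8$. For such models Assumption B holds with $G(y)=c(1+y^2)$, whatever the ratio.

**Example 5.2 [autoregressive signal and stochastic volatility]** On a Euclidean space, let
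$$X_{n+1}=A_\theta(X_n)+\sigma_\theta N_n\,,$$
where $\{N_n\}$ is a standard Gaussian white noise. Assume that $A_\theta$ and $\sigma_\theta$ are $C^3$ in $\theta$, that $\sigma_\theta$ is invertible with norm at most $\bar\sigma$, and that
$$|A_\theta(x)|^2\le q|x|^2+c\ \text{ with }q<1\,,\qquad|\partial^sA_\theta(x)|\le c(1+|x|)\ \text{ for }s\le3\,.$$
Take $V(x)=e^{t|x|^2}$ and $W(x)=t'|x|^2$, and put $u=t+t'$. For $2u\bar\sigma^2<1$, a Gaussian integral gives
$$\int Q_\theta(x,dx')\,e^{W(x)+W(x')}V(x')\le c\,\exp\Big\{\Big(t'+\frac{uq}{1-2u\bar\sigma^2}\Big)|x|^2\Big\}\,.$$
This is at most $cV(x)$ if $t>0$, and then $t'>0$, are small enough. Balls satisfy the kernel bounds of A'(ii) with $m=1$, and the derivatives of the log transition density are $O(1+|x|^2+|x'|^2)$. Hence A' and B hold under two conditions on the observation densities:

- the variables $\sup_{\theta,x}\log^+b_\theta(x,Y_0)$ and $\sup_{\theta,\,|x|\le v}|\log b_\theta(x,Y_0)|$ have moments of all orders, for every $v$;
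- $b_\theta$ is positive and $C^3$ in $\theta$, with $|\partial^s\log b_\theta(x,y)|\le[G(y)(1+|x|^2)]^s$ for $s\le3$, and $G(Y_0)\in L^r$ for some $r>3$.

The stochastic volatility model is
$$X_{n+1}=\mu+\phi\,(X_n-\mu)+\sigma N_n\,,\qquad Y_n=e^{X_n/2}N'_n\,,$$
where $\{N'_n\}$ is an independent standard Gaussian white noise, and $\theta=(\mu,\phi,\sigma)$ ranges over $\Theta\subset\mathbf R\times(-1,1)\times(0,\infty)$. Here $b$ does not depend on $\theta$, $\sup_xb(x,y)=(2\pi e)^{-1/2}/|y|$, and $|\log b(x,y)|\le c(1+y^2)$ for bounded $x$. Suppose that the data come from an interior value $\alpha$. They are geometrically β–mixing, like the stationary Gaussian autoregression which drives them, and $Y_0$ and $\log|Y_0|$ have moments of all orders. So A' and B hold. For $t$ small, the invariant law and any given Gaussian $p_0$ are admissible, and $\alpha$ is a regular true value.

In this model $I_{\rm F}$ is invertible. To see this, let $z_k=\log Y_k^2$, and let $T_n$ be the empirical mean of $(z_k,z_k^2,z_kz_{k+1})$ over $0\le k<n$. Its variance is $O(1/n)$. Start the chain from the invariant law of $\alpha$, whatever $\theta$. The Jacobian at $\alpha$ of the mean of $T_n$ converges to the Jacobian of the three stationary moments. The latter is invertible, since these moments determine $\mu$, $\sigma^2/(1-\phi^2)$ and $\phi$ smoothly. If $u^{\mathsf T}I_{\rm F}u=0$, the score of $(Y_0,\dots,Y_n)$ in the direction $u$ has variance $o(n)$. By the Cramér–Rao inequality the limiting Jacobian annihilates $u$, so $u=0$. Corollary 2.3 thus applies at every interior true value.

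**Example 5.3 [geometric ergodicity is not enough]** For misspecified data, the drift condition A'(i) cannot simply be replaced by geometric ergodicity of the hidden chain. We use the homogeneous pinning model, see Giacomin [9].

Let $S=\{0,1,\dots\}$. The chain moves from $x\ge1$ to $x-1$, and from $0$ to $k\ge0$ with probability $c_2\,2^{-k}(k+1)^{-3}$, where $c_2$ is the normalizing constant. It is geometrically ergodic. Take binary observations with $b_\theta(0,1)=\theta\in[0.1,0.9]$ and $b_\theta(x,1)=1/2$ for $x\ge1$. Let $p_0$ be the point mass at $0$, and let $Y_n=1$ for all $n$. Assumption B holds with $W=0$.

Decomposing paths into excursions from $0$ gives
$$\sum_{n\ge0}Z_{0,n-1}(\theta)\,z^n=\frac{\tilde g_\theta(z)}{1-g_\theta(z)}\,,\qquad g_\theta(z)=4c_2\theta\sum_{j\ge1}\frac{(z/4)^j}{j^3}\,,$$
where $\tilde g_\theta$ accounts for the unfinished excursion and has radius of convergence $4$. Let $\theta_c=(4c_2\sum j^{-3})^{-1}\approx0.22$. The radius $z(\theta)$ of the whole series equals $4$ for $\theta\le\theta_c$, and solves $g_\theta(z)=1$ for $\theta>\theta_c$. The limit $K$, if it exists, equals $\log z(\theta)$ up to a constant. At $\theta_c$, the left derivative of this function is zero, and its right derivative is $-\theta_c^{-1}\sum j^{-3}/\sum j^{-2}$. The conclusion of Proposition 2.1 therefore fails.
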